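# A Short Proof of the EE-Net Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the regret analysis of EE-Net, a contextual bandit algorithm that pairs an exploitation network with an exploration network. Ban, Yan, Banerjee and He bound its regret by $\sqrt T\cdot O(\sqrt{\Psi}+\sqrt{\log(1/\delta)})+O(1)$, where $\Psi$ is the least squared error attainable in a ball around the initialization. We give a short proof of this bound, with explicit constants and with width polynomial in all parameters, including the depth. At the prescribed scaling, every network in the ball is nearly zero on the data. Hence $\Psi$ is nearly the sum of the squared rewards, and the bound follows from the Cauchy–Schwarz inequality. The one lemma we need about networks is proved from textbook inequalities. The proof also shows that the bound holds for every arm-selection rule.

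## 1 Introduction

In a contextual bandit, a learner repeatedly chooses one of $n$ arms and sees only that arm's reward. EE-Net (Ban et al., 2022, 2026) estimates rewards with one network, estimates that network's error with a second, and plays the arm with the largest sum. The main result of Ban et al. (2026), their Theorem 1, bounds the regret in terms of a regression error $\Psi$.

The published proof uses five lemmas on wide networks, an online gradient descent bound, an online-to-batch lemma, and a corollary about auxiliary networks trained on the optimal arms. Its network estimates come from Cao and Gu (2019), who in turn use the perturbation theory of Allen-Zhu et al. (2019).

Our starting point is the scaling. The output weights have variance $1/m$, so the initial output has order $m^{-1/2}$. The ball that defines $\Psi$ has radius $Rm^{-1/4}$, so the output should stay near zero throughout it. If so, then
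$$
\text{regret}\ \lesssim\ \sum_t r_{t,i^*}\ \le\ \Big(T\sum_{t,i}r_{t,i}^2\Big)^{1/2}\ \approx\ \sqrt{T\Psi}.
$$
The only real work is to control the output without losing a factor exponential in the depth. Our contributions are:

1. We derive the regret bound from one lemma. We use no linearization, almost-convexity, online learning bound, or auxiliary training run.
2. We prove that lemma directly. Reversing a fixed set of ReLU gates does not change the distribution of a layer's gain, so one union bound handles all sparse changes of the gates.

Sections 2–4 cover earlier work, the problem, and the algorithm. Section 5 states the results, and Appendix A contains the complete proof.

## 2 Related Work

EE-Net was introduced by Ban et al. (2022) for i.i.d. contexts. The theorem treated here is from Ban et al. (2026), and the same proof scheme appears in Ban et al. (2024, Appendix E). We know of no earlier proof that avoids this scheme. Deb et al. (2023) showed that the regret bounds of NeuralUCB and NeuralTS can be $\Omega(T)$. Remark 2 reaches a related conclusion for EE-Net.

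Stability of deep ReLU networks at width polynomial in the depth is due to Allen-Zhu et al. (2019), and Li et al. (2025) give refinements. Our Lemma 2 is a crude estimate of this known type. We borrow three devices from Allen-Zhu et al.: splitting vectors into blocks before taking a net, counting small pre-activations, and writing ReLU differences with diagonal matrices of secant slopes. Their argument also needs bounds on sparse submatrices and an $\ell_2/\ell_\infty$ decomposition of the perturbation. Our union bound over reversed gates replaces both. The underlying sign symmetry is well known (see Hanin and Nica, 2020, Proposition 2). Geuchen et al. (2023) count activation patterns to bound Lipschitz constants with respect to the input.

## 3 Problem Definition

In round $t\in[T]$, the learner sees contexts $x_{t,1},\dots,x_{t,n}\in\mathbb R^d$, plays an arm $\hat i$, and observes $r_{t,\hat i}$. Contexts and rewards may be random and adaptive. Formally, those of round $t$ are functions of the earlier arms and of a random seed $\xi$ that is independent of the initialization.

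The noise is centered: given the initialization, the earlier rounds and the current contexts, $r_{t,i}$ has mean $h(x_{t,i})$ for an unknown function $h$. Let $i^*$ maximize $h(x_{t,i})$ in round $t$. As in the main proof of Ban et al. (2026), the pseudo regret is
$$
\mathbf R_T=\sum_{t=1}^T\big(h(x_{t,i^*})-h(x_{t,\hat i})\big).
$$
We also bound its expectation over the environment.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants.

## 4 The Method: EE-Net

EE-Net maintains networks $f_1(\cdot;\theta^1)$ and $f_2(\cdot;\theta^2)$. In round $t$ it plays
$$
\hat i\in\arg\max_i\ \big[f_1(x_{t,i};\theta^1_{t-1})+f_2(\phi_{t,i};\theta^2_{t-1})\big].
$$

**(1) Exploitation network.** The first network takes one gradient step on the squared loss:
$$
\theta^1_t=\theta^1_{t-1}-\eta_1\big(f_1(x_{t,\hat i};\theta^1_{t-1})-r_{t,\hat i}\big)\nabla_\theta f_1(x_{t,\hat i};\theta^1_{t-1}). \tag{4.1}
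$$

**(2) Exploration network.** The second takes the same kind of step, with rate $\eta_2$, input $\phi_{t,\hat i}$ and label $r_{t,\hat i}-f_1(x_{t,\hat i};\theta^1_{t-1})$. Here $\phi_{t,i}$ is the gradient of $f_1$ at $x_{t,i}$, normalized and possibly reduced in dimension. We use only that $\|\phi_{t,i}\|\le1$ and that $\phi_{t,i}$ is determined by $\theta^1_0$, $\xi$ and the earlier arms.

## 5 Regret Analysis

We keep the assumption, architecture and initialization of Ban et al. (2026).

**Assumption 5.1.** All contexts have norm one, and all rewards lie in $[0,1]$.

Both networks have depth $L\ge2$, width $m$, and the form
$$
f(u;\theta)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1u)).
$$
Here $\sigma$ is the ReLU, the vector $\theta$ lists all weights, and gradients are computed by the chain rule with $\sigma'(z)=\mathbf 1\{z>0\}$.

*Initialization.* All weights of the two networks are independent. Those in $W_1,\dots,W_{L-1}$ have law $\mathcal N(0,2/m)$, and those in the row vector $W_L$ have law $\mathcal N(0,1/m)$.

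The complexity term is
$$
\Psi=\inf_{\|\theta-\theta^2_0\|\le R/m^{1/4}}\ \sum_{t=1}^T\sum_{i=1}^n\big(f_2(u_{t,i};\theta)-y_{t,i}\big)^2 .
$$
Ban et al. display this definition with $(u_{t,i},y_{t,i})=(x_{t,i},r_{t,i})$. Their proof applies it to the inputs and labels on which $f_2$ is trained. We cover both readings by allowing any of the choices
$$
u_{t,i}\in\{x_{t,i},\ \phi_{t,i}\},\qquad y_{t,i}\in\{r_{t,i},\ r_{t,i}-f_1(x_{t,i};\theta^1_{t-1})\},
$$
provided $u_{t,i}$ has the input dimension of $f_2$.

**Theorem 1.** *Let $\delta\in(0,1)$, $R>0$ and $\eta_1=\eta_2=R^2/\sqrt m$. Suppose that*
$$
m\ge C_1\big(R^4T^4L^{36}+T^3L^5\log(2n/\delta)\big) \tag{5.1}
$$
*for a sufficiently large absolute constant $C_1$. Then, with probability at least $1-\delta$,*
$$
\mathbf R_T\le\sum_{t=1}^T h(x_{t,i^*})\le\sqrt{T\Psi}+\sqrt{\tfrac12T\log(1/\delta)}+2. \tag{5.2}
$$
*Also, with probability at least $1-\delta$ over the initialization $\theta_0=(\theta^1_0,\theta^2_0)$ alone,*
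$$
\mathbb E[\mathbf R_T\mid\theta_0]\le\mathbb E\big[\sqrt{T\Psi}\mid\theta_0\big]+2. \tag{5.3}
$$

This gives Theorem 1 of Ban et al. (2026), whose width requirement is an unspecified polynomial in $T,L,R,n$ and $\log(1/\delta)$. We have not optimized the exponents in (5.1). As in their theorem, contexts may repeat, and the width does not depend on the input dimension.

**Remark 1 (Randomness).** The probability in (5.2) includes the rewards, because $\Psi$ depends on them. When the contexts are fixed in advance, the middle term of (5.2) is deterministic. The right side of (5.2) then bounds the expected regret as well.

**Remark 2 (Content of the bound).** The proof never uses the rule for choosing $\hat i$, so the theorem holds for every policy. Moreover, (A.4) and the triangle inequality show that, with probability at least $1-\delta$,
$$
\Big|\sqrt\Psi-\Big(\sum_{t,i}r_{t,i}^2\Big)^{1/2}\Big|\le\sqrt{n/T}.
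$$
At these widths, therefore, $\Psi$ measures the size of the rewards, and the bound is sublinear only if the total optimal reward is sublinear. The published proof also works with a vanishing ball: its last step needs $T$ times the variation of the network over the ball to be $O(1)$. These observations concern the stated scaling and do not bear on the empirical performance of EE-Net.

Theorem 1 rests on the following lemma about a single network with initial parameter $\theta_0$.

**Lemma 2.** *There are $c,C>0$ with the following property. Let $m\ge CL^4$ and $\varepsilon\in(0,1]$, and fix an input $u$ of any dimension with $\|u\|\le1$. With probability at least $1-CL\exp(-c\varepsilon^2m/L^4)$, every $\theta$ with $\|\theta-\theta_0\|\le c\varepsilon/L^9$ satisfies*
$$
|f(u;\theta)|\le\varepsilon\qquad\text{and}\qquad\|\nabla_\theta f(u;\theta)\|\le CL^3 .
$$

## 6 Conclusion

The EE-Net regret bound follows from the smallness of the networks near initialization, the Cauchy–Schwarz inequality, and one martingale inequality. A guarantee that distinguishes EE-Net from other policies at large width would need a different scaling or a different complexity term.

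## References

- Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019. arXiv:1811.03962.
- Y. Ban, Y. Yan, A. Banerjee, J. He. EE-Net: Exploitation-exploration neural networks in contextual bandits. *ICLR*, 2022.
- Y. Ban, Y. Yan, A. Banerjee, J. He. Neural exploitation and exploration of contextual bandits. *JMLR* 27(55):1–38, 2026. arXiv:2305.03784.
- Y. Ban, J. Zou, Z. Li, Y. Qi, D. Fu, J. Kang, H. Tong, J. He. PageRank bandits for link prediction. *NeurIPS*, 2024. arXiv:2411.01410.
- Y. Cao, Q. Gu. Generalization bounds of stochastic gradient descent for wide and deep neural networks. *NeurIPS*, 2019.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- R. Deb, Y. Ban, S. Zuo, J. He, A. Banerjee. Contextual bandits with online neural regression. arXiv:2312.07145, 2023.
- P. Geuchen, D. Stöger, T. Telaar, F. Voigtlaender. Upper and lower bounds for the Lipschitz constant of random neural networks. arXiv:2311.01356, 2023.
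- B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. *Communications in Mathematical Physics*, 2020. arXiv:1812.05994.
- Y. Li, Y. Lei, Z.-C. Guo, Y. Ying. Optimal rates for generalization of gradient descent for deep ReLU classification. *NeurIPS*, 2025. arXiv:2510.02779.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A. Proof of Theorem 1

We use only the following standard facts (Vershynin, 2018; for the last, Cesa-Bianchi and Lugosi, 2006, Appendix A).

- **Bernstein.** The average of $m$ independent copies of a subexponential variable deviates from its mean by more than $\tau\in(0,1]$ with probability at most $2e^{-\kappa m\tau^2}$. Here $\kappa>0$ depends only on the law of the variable.
- **Chernoff.** $\mathbb P(\mathrm{Bin}(m,p)\ge2mp)\le e^{-mp/3}$.
- **Nets.** The unit sphere of $\mathbb R^s$ has a subset $N$ with $|N|\le5^s$ such that $\|M\|\le2\max_{v\in N}\|Mv\|$ for every linear map $M$ on $\mathbb R^s$.
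- **Gaussian norms.** An $a\times b$ standard Gaussian matrix has norm above $\sqrt a+\sqrt b+\tau$ with probability at most $2e^{-c\tau^2}$.
- **Azuma–Hoeffding.** If each of $T$ martingale differences lies in a predictable interval of length one, their sum exceeds $\lambda>0$ with probability at most $e^{-2\lambda^2/T}$.

### A.1 Bounds for Generic Neural Networks

**Proof of Lemma 2.** By homogeneity, assume $\|u\|=1$. Let $W_l$ denote the initial weights, and put
$$
\Gamma_0=u,\qquad z_l=W_l\Gamma_{l-1},\qquad \Gamma_l=\sigma(z_l)=D_lz_l,\qquad D_l=\operatorname{diag}(\mathbf 1\{z_l>0\}).
$$
Thus $f(u;\theta_0)=z_L$. For $l<L$ and $S\subseteq[m]$, let $D_l^S$ be $D_l$ with the diagonal entries in $S$ reversed ($0\leftrightarrow1$).

Set $q=C_0L^4$, where $C_0$ is a large integer fixed in Step 2, and let
$$
s=\lceil m/q\rceil,\qquad K=12\sqrt q .
$$
Taking $C\ge C_0$ ensures that $s\le2m/q$. Call a diagonal matrix $A_l$ *admissible* if its entries lie in $[0,1]$ and it differs from $D_l$ in at most $s$ places.

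*Step 1: one layer.* Fix $l<L$, a set $S$, and a vector $v$ determined by $W_1,\dots,W_{l-1}$. Condition on those matrices, and suppose $\Gamma_{l-1}\ne0$. Negating row $j$ of $W_l$ preserves its law and the value $(W_lv)_j^2$, and almost surely reverses $(D_l^S)_{jj}$. So that gate is a fair bit, independent of $(W_lv)_j^2$. The rows are independent, so for every $S$,
$$
\|D_l^SW_lv\|^2\ \overset{d}{=}\ \|v\|^2\cdot\frac1m\sum_{j=1}^m2b_jg_j^2 ,
$$
with independent fair bits $b_j$ and standard Gaussians $g_j$. Each summand is subexponential with mean one. By Bernstein's inequality,
$$
\mathbb P\Big(\Gamma_{l-1}\ne0\ \text{ and }\ \big|\|D_l^SW_lv\|^2-\|v\|^2\big|>\frac{\|v\|^2}{2L}\Big)\le2e^{-c_0m/L^2}. \tag{A.1}
$$

*Step 2: products of layers.* Split $[m]$ into at most $q$ blocks of size at most $s$, and choose a net in the coordinate subspace of each block. Apply (A.1) to each step $\Gamma_l=D_lW_l\Gamma_{l-1}$ with $l<L$. Apply it also to the last step of each product
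$$
D_l^{S_l}W_l\cdots D_k^{S_k}W_k\,v_0,\qquad 2\le k\le l<L,\quad |S_j|\le s,\quad v_0\text{ a net point}.
$$
There are at most $(em/s)^s\le(eq)^s$ choices for each $S_j$. The number of events is therefore at most
$$
L+L^2q\,5^s(eq)^{sL}\le(eq)^{3sL}\le\exp\Big(\frac{6Lm\log(eq)}{q}\Big)\le\exp\Big(\frac{c_0m}{2L^2}\Big),
$$
where the last inequality holds for all $L$ once $C_0$ is large. With probability at least $1-2e^{-c_0m/(2L^2)}$, none of the events occurs.

In that case, induction gives $\frac12\le\|\Gamma_l\|^2\le2$ for all $l<L$, and each vector displayed above has norm at most $2$. So each matrix $D_l^{S_l}W_l\cdots D_k^{S_k}W_k$ has norm at most $4$ on each block. By Cauchy–Schwarz, its norm on $\mathbb R^m$ is at most $4\sqrt q$.

An admissible $A_j$ is a convex combination of matrices $D_j^S$ with $|S|\le s$, so the same bound holds with admissible matrices as gates. Also, $\|W_l\|\le3$ for all $2\le l\le L$, except with probability $2Le^{-cm}$. Hence, simultaneously for all admissible matrices,
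$$
\|W_lA_{l-1}W_{l-1}\cdots W_{k+1}A_k\|\le K\qquad(1\le k\le l\le L), \tag{A.2}
$$
where the product is the identity if $k=l$.

*Step 3: initial pre-activations.* Condition on the layers before $l$, and suppose $\frac12\le\|\Gamma_{l-1}\|^2\le2$. Let $a=1/(4q\sqrt m)$.

If $l<L$, the coordinates of $z_l$ are independent centered Gaussians of variance at least $1/m$. Each lies in $[-a,a]$ with probability at most $1/(4q)$. By Chernoff's bound, at most $m/(2q)$ of them do, except with probability $e^{-m/(12q)}$.

If $l=L$, then $z_L$ is a centered Gaussian of variance at most $2/m$. So $|z_L|\le\varepsilon/2$, except with probability $2e^{-\varepsilon^2m/16}$.

The failure probabilities in Steps 2 and 3 sum to at most $CL\exp(-c\varepsilon^2m/L^4)$. The rest of the proof is deterministic.

*Step 4: the perturbed output.* Let $\|\theta-\theta_0\|\le\omega:=\varepsilon/(144Lq^2)$, which is a constant multiple of $\varepsilon/L^9$. Mark quantities at $\theta$ with primes, and write $W_l'=W_l+\Delta_l$ and $\zeta_l=z_l'-z_l$. Then $\|\Delta_l\|\le\omega$. We show by induction on $l\le L$ that
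$$
\|\zeta_l\|\le2KL\omega=\frac{\varepsilon}{6q^{3/2}}. \tag{A.3}
$$

Suppose this holds for all $j<l$. For each such $j$, we have $\|\Gamma'_j\|\le\sqrt2+\frac16\le2$. A gate of layer $j$ can change only at a coordinate where $|z_j|\le a$ or $|\zeta_j|>a$. The number of changed gates is thus at most
$$
\frac m{2q}+\frac{\|\zeta_j\|^2}{a^2}\le\frac m{2q}+\frac{4m}{9q}\le s .
$$
So $D_j'$ is admissible. Moreover, $\Gamma_j'-\Gamma_j=A_j\zeta_j$ for an admissible $A_j$: use the secant slope of $\sigma$ at the changed gates and the entry of $D_j$ elsewhere.

It follows that $\zeta_{j+1}=W_{j+1}A_j\zeta_j+\Delta_{j+1}\Gamma_j'$, with $\zeta_1=\Delta_1u$. Unrolling gives
$$
\zeta_l=\sum_{k=1}^l\big(W_lA_{l-1}\cdots W_{k+1}A_k\big)\Delta_k\Gamma'_{k-1}.
$$
By (A.2), each term has norm at most $2K\omega$, which proves (A.3). In particular, $|f(u;\theta)|\le|z_L|+|\zeta_L|\le\varepsilon$.

*Step 5: the gradient.* The gradient with respect to layer $k$ is the outer product of $B_k=W_L'D_{L-1}'\cdots W_{k+1}'D_k'$ and $\Gamma'_{k-1}$, where $B_L=1$. Expand each $W_l'=W_l+\Delta_l$ in $B_k$. A term with $j$ perturbations consists of $j+1$ products of the form (A.2), separated by $j$ factors $\Delta_lD'_{l-1}$. Its norm is at most $K^{j+1}\omega^j$. Since $K\omega\le1/(12L)$,
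$$
\|B_k\|\le K(1+K\omega)^L\le2K .
$$
Therefore $\|\nabla_\theta f(u;\theta)\|\le4K\sqrt L\le CL^3$. ∎

### A.2 Main Proof

**Proof of Theorem 1.** Put $\varepsilon=1/(2T)$ and $\rho=R/m^{1/4}$, so that $\eta_1=\rho^2$. Let $c,C$ be the constants of Lemma 2. For large $C_1$, condition (5.1) gives
$$
m\ge CL^4,\qquad \rho\le c\varepsilon/L^9,\qquad 2CL^3T\rho\le1 .
$$

*The good event.* Let $\mathcal E$ be the event that the conclusion of Lemma 2 holds for $f_1$ at every $x_{t,i}$ and for $f_2$ at every $u_{t,i}$. These inputs may depend on the initialization through the arms played, so we take a union bound over all $n^T$ arm sequences. For a fixed sequence, $x_{t,i}$ is independent of $\theta_0^1$, and $u_{t,i}$ is independent of $\theta_0^2$. Lemma 2 and (5.1) then give
$$
\mathbb P(\mathcal E^c)\le n^T\cdot2Tn\cdot CL\exp\Big(-\frac{cm}{4T^2L^4}\Big)\le\frac{\delta}{2T}.
$$

*The networks stay small.* Work on $\mathcal E$. While $\theta^1_{t-1}$ is within $\rho$ of $\theta_0^1$, the step (4.1) has length at most $\rho^2(1+\varepsilon)CL^3\le\rho/T$. By induction, $\|\theta^1_t-\theta^1_0\|\le t\rho/T$ for all $t\le T$. Hence $|f_1(x_{t,i};\theta^1_{t-1})|\le\varepsilon$, and either choice of label satisfies $|y_{t,i}-r_{t,i}|\le\varepsilon$. For all $t,i$ and all $\theta$ with $\|\theta-\theta_0^2\|\le\rho$, we obtain
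$$
\big|r_{t,i}-\big(y_{t,i}-f_2(u_{t,i};\theta)\big)\big|\le2\varepsilon=1/T. \tag{A.4}
$$

*Cauchy–Schwarz.* Sum (A.4) over the optimal arms, apply Cauchy–Schwarz, add the squared terms of the other arms, and take the infimum over the ball. On $\mathcal E$,
$$
\sum_t r_{t,i^*}\le1+\inf_\theta\sum_t\big|y_{t,i^*}-f_2(u_{t,i^*};\theta)\big|\le1+\sqrt{T\Psi}. \tag{A.5}
$$

*From rewards to means.* Since $h(x_{t,\hat i})\ge0$, we have $\mathbf R_T\le\sum_th(x_{t,i^*})$. By Azuma–Hoeffding,
$$
\sum_t\big(h(x_{t,i^*})-r_{t,i^*}\big)\le\sqrt{\tfrac12T\log(1/\delta)}+1,
$$
except with probability at most $\delta e^{-2/T}\le\delta-\delta/(2T)$. Adding this to (A.5) proves (5.2).

Finally, (A.5) and $\sum_tr_{t,i^*}\le T$ give
$$
\mathbb E[\mathbf R_T\mid\theta_0]\le\mathbb E\Big[\sum_tr_{t,i^*}\Bigm|\theta_0\Big]\le\mathbb E\big[\sqrt{T\Psi}\mid\theta_0\big]+1+T\,\mathbb P(\mathcal E^c\mid\theta_0).
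$$
By Markov's inequality, the last term exceeds $1$ with probability at most $\delta/2$. This proves (5.3). ∎
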